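# STITCH: Continual Cross-Entropy Learning Beyond Gaussian Classes with Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Class means and covariances determine the cross-entropy of a linear readout for Gaussian classes, but not in general. The consistency theorem for the moment-and-centroid learner QUILT assumes two equally likely Gaussian classes with a common covariance. We determine how much additional memory is needed without these assumptions. Let $W$ be the squared Wasserstein distance from a whitened class in $\mathbb R^r$ to the standard Gaussian. Our learner, STITCH, retains the moments of that class and $O(rW/\varepsilon)$ further bits. Its cross-entropy is within $\varepsilon$ of the best jointly trained readout of bounded logit scale. This holds for any fixed number of classes, arbitrary priors, arbitrary nonsingular covariances, and all class distributions of bounded kurtosis. Conversely, every learner needs $\Omega(rW/\varepsilon)$ bits when $\varepsilon$ lies between an inverse polynomial in $r$ and a small multiple of $\min(1,W)$. Gaussian classes need no additional bits, and a common covariance gives the exact Bayes posterior. For sub-Gaussian classes, $O(r/\varepsilon)$ examples per class suffice. The bounds concern retained memory; we do not give a fast implementation.

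## 1 Introduction

A class-incremental learner on frozen features must summarize each class before it knows which classes will compete with it. One family of methods keeps means and covariances, and predicts by discriminant analysis or Gaussian replay (Hayes & Kanan, 2020; Goswami et al., 2023; Zhang et al., 2023). Another keeps real or synthetic examples on which the loss can be evaluated again (Munteanu et al., 2018; Jung et al., 2025). Moments are exact under a Gaussian model. Examples need no such model, but the standard guarantee for excess loss $\varepsilon$ uses order $r/\varepsilon$ of them (Ostrovskii & Bach, 2021).

QUILT (Anonymous, 2027) combines exact moments with class-wise centroids and a quadratic covariance correction. Its main theorem shows that the corrected objective recovers the Bayes direction for two balanced Gaussian classes with a common covariance. A corollary gives excess classification risk $O(r/n)$. These results leave open what memory is needed once the classes depart from that model.

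We answer this question up to constant factors. Our learner, STITCH, stores the moments of a class together with a list of *probes*. Each probe identifies a derivative of the loss that the current reconstruction of the class gets wrong. The reconstruction starts at the Gaussian and is revised after every probe. The list ends after $O(W/\varepsilon)$ entries, where $W$ measures the departure from Gaussianity in transport distance. Its total length is $O(rW/\varepsilon)$ bits, and no other memory format improves this order.

The bound connects the two families. At $W=0$ it gives a multiclass, calibrated form of the Gaussian theorem. Since $W\le 2r$ always, the list never exceeds $O(r^2/\varepsilon)$ bits, compared with $r^2/\varepsilon$ real numbers for a subsample. A class that is non-Gaussian in only a bounded number of unknown directions saves a further factor of order $r$.

The analysis follows the greedy maximum-entropy method. In its usual form, that method pays for relative entropy, which is infinite for normalized or discrete features. We instead average the smoothed relative entropy of Lugosi & Neu (2022) over noise levels. The average is at most $W$ and is strongly convex with respect to cross-entropy gradients, with a constant independent of dimension.

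## 2 Problem Setting and Motivation

There are $v\ge2$ classes with priors $\pi_c>0$. Given $Y=c$, the feature $X\in\mathbb R^r$ has mean $\mu_c$ and covariance $\Sigma_c\succ0$. Let $P_c$ be the law of $\Sigma_c^{-1/2}(X-\mu_c)$. Fix $\kappa>3$. We assume that each $P_c$ belongs to

$$
\mathcal K=\big\{Q:\ \mathbb E_QZ=0,\ \ \mathbb E_QZZ^\top=I_r,\ \ \mathbb E_Q\langle a,Z\rangle^4\le\kappa\|a\|^4\ \text{ for all }a\big\}.
$$

No density is required. For a universal $\kappa$, this set contains every isotropic log-concave law.

A *readout* is an affine map $\theta:\mathbb R^r\to\mathbb R^v$ whose coordinates sum to zero. With $\ell(y,c)=\log\sum_je^{y_j}-y_c$, put

$$
L_c(\theta)=\mathbb E[\ell(\theta(X),c)\mid Y=c],\qquad L=\sum_c\pi_cL_c,\qquad \|\theta\|_c^2=\mathbb E[\|\theta(X)\|^2\mid Y=c].
$$

The norms $\|\cdot\|_c$ are computable from the moments. For a logit scale $\rho>0$, define

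$$
\mathcal B_\rho=\{\theta:\max_c\|\theta\|_c\le\rho\},\qquad \mathcal E(\theta)=L(\theta)-\min_{\mathcal B_\rho}L. \tag{1}
$$

The posterior need not be softmax-linear. Unless stated otherwise, constants $C$ depend only on $v,\rho,\kappa$. They never depend on the dimension, priors, means, or covariances.

Each class arrives in one batch. In population statements the batch is the class distribution itself. The learner retains $(\pi_c,\mu_c,\Sigma_c)$ and a bit string, called the *record* of the class. As in QUILT, temporary workspace is not counted.

Write $\Gamma=\mathcal N(0,I_r)$. We measure non-Gaussianity by

$$
W(P)=\inf\big\{\mathbb E\|Z-G\|^2:\ Z\sim P,\ G\sim\Gamma\big\},\qquad W_c=W(P_c). \tag{2}
$$

An independent coupling gives $W\le2r$ on $\mathcal K$, and Talagrand (1996) gives $W(P)\le2\,\mathrm{KL}(P\|\Gamma)$. The product of any isotropic law on a $k$-dimensional subspace with a standard Gaussian on its complement has $W\le2k$. The uniform law on the sphere of radius $\sqrt r$ has infinite relative entropy, while $W\le\mathbb E(\|G\|-\sqrt r)^2\le2$.

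A different objective is needed even at $W=0$. With one centroid per class, the quadratic correction of QUILT is inconsistent for three Gaussian classes, whatever its coefficient (Proposition 6 in Appendix A.7). We therefore reconstruct a distribution for each class and minimize its cross-entropy.

## 3 Learning Cross-Entropy from Moments and Probes

### 3.1 Retain Moments and Gradient Probes

Write $Qf=\int f\,dQ$ and $\tilde z=(z,1)$. For $\omega=(B,U)\in\mathbb R^{(r+1)\times2v}$, define

$$
f_\omega(z)=\big\langle U^\top\tilde z,\ \mathrm{softmax}(B^\top\tilde z)\big\rangle .
$$

Suppose readouts $\theta,u$ equal $B^\top\tilde z,U^\top\tilde z$ in the whitened coordinates of class $c$. Then $\|\theta\|_c=\|B\|_F$ and $\|u\|_c=\|U\|_F$, and the derivative of $L_c$ in direction $u$ is

$$
\nabla L_c(\theta)[u]=P_cf_{(B,U)}-u_c(\mu_c). \tag{3}
$$

The mean supplies the last term, so only the first must be encoded. Let $\Omega$ be the Frobenius ball of radius $R=2\rho+1$, which has dimension $d=2v(r+1)$. Set

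$$
\operatorname{dist}(P,Q)=\sup_{\omega\in\Omega}|(P-Q)f_\omega|.
$$

Independently of the data, fix $R2^{-k}$-nets $N_k\subset\Omega$ with $N_0=\{0\}$ and $|N_k|\le2^{(k+2)d}$. Such nets exist by the volume bound. A *probe* is a pair $(k,\omega)$ with $k\ge1$ and $\omega\in N_k$. Its test function is

$$
g_{k,\omega}=f_\omega-f_{\omega^-},
$$

where $\omega^-$ is a fixed nearest point of $N_{k-1}$. Thus $\|\omega-\omega^-\|_F\le R2^{1-k}$.

### 3.2 Reconstruction from the Retained Probes

Let $Q^s=Q*\mathcal N(0,sI_r)$. We rank candidate reconstructions by the potential

$$
\Psi(Q)=\mathrm{KL}(Q^1\|\Gamma^1)+\int_0^1s\,\mathrm{KL}(Q^s\|\Gamma^s)\,ds. \tag{4}
$$

For a target excess loss $\varepsilon$, use the tolerances

$$
\lambda=\frac{e^{-144\sqrt\kappa\rho}}{2v},\qquad \delta=\frac{\sqrt{\lambda\varepsilon}}5,\qquad \delta_k=\frac{\delta\,2^{-k/2}}3 . \tag{5}
$$

**Algorithm 1: STITCH.**

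*Retain:* the mass, mean, covariance, and record of each class.

*For each arriving class:*

1. Compute its moments. Let $P^\circ$ be the whitened law of the batch.
2. Let $\bar P$ minimize $\Psi$ over $\{Q\in\mathcal K:\operatorname{dist}(Q,P^\circ)\le\delta\}$. If this set is empty, take $\bar P=\Gamma$.
3. Start with $t=0$, $\mathcal K_0=\mathcal K$, $Q_0=\Gamma$, and an empty record.
4. While some probe satisfies $(\bar P-Q_t)g_{k,\omega}>\delta_k$, append it to the record, set
$$
\mathcal K_{t+1}=\{Q\in\mathcal K_t:(Q-Q_t)g_{k,\omega}\ge\delta_k\},\qquad Q_{t+1}=\arg\min_{\mathcal K_{t+1}}\Psi,
$$
and increase $t$.

*Predict:* recompute the last iterate $\widehat P_c$ from the record of each class $c$. Return

$$
\widehat\theta\in\arg\min_{\mathcal B_{2\rho}}\widehat L,\qquad
\widehat L=\sum_c\pi_c\widehat L_c,\qquad
\widehat L_c(\theta)=\mathbb E_{Z\sim\widehat P_c}\,\ell\big(\theta(\mu_c+\Sigma_c^{1/2}Z),c\big). \tag{6}
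$$

**Resources.** The update in step 4 uses only the probe and earlier iterates. The probe indices therefore determine $\widehat P_c$, and no gradient values are stored. Writing $k$ in unary, a probe costs at most $k+(k+2)d\le2d\,2^k$ bits. The moments occupy $O(vr^2)$ entries, or $O(r^2+vr)$ with a common covariance. The objective (6) is convex, and the learner does not need to know $W_c$.

## 4 Non-Gaussianity and the Cost of Memory

### 4.1 What a Probe Reveals

A violated probe must force the potential to rise. To quantify the rise, define the midpoint gap

$$
J(Q,Q')=\tfrac12\Psi(Q)+\tfrac12\Psi(Q')-\Psi\big(\tfrac{Q+Q'}2\big).
$$

**Proposition 1 (Transport bound and strong convexity).** *For $Q,Q'\in\mathcal K$ and $\omega,\omega'\in\Omega$, we have $0\le\Psi(Q)\le W(Q)$ and*

$$
\big|(Q-Q')(f_\omega-f_{\omega'})\big|^2\le C\,\|\omega-\omega'\|_F^2\,J(Q,Q'). \tag{7}
$$

*All minimizers of $\Psi$ used in Algorithm 1 exist and are unique.*

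The proof writes each test function exactly as an integral of Gaussian-smoothed functions, with weight $s$ at noise variance $s$. Relative entropy at that variance is at most $W/(2s)$, so the two factors cancel. By (7), a probe at level $k$ raises $\Psi$ by at least $\delta^22^k/C$. Finer probes take more bits but make at least proportionally more progress. This removes the logarithm that a single fine net would introduce.

### 4.2 Sufficient Memory Versus Necessary Memory

**Theorem 2 (Optimal memory beyond the Gaussian model).** *Fix $v\ge2$, $\rho>0$, and $\kappa>3$, and consider population batches with every $P_c\in\mathcal K$.*

*(a) For every $\varepsilon>0$, Algorithm 1 satisfies $\mathcal E(\widehat\theta)\le\varepsilon$. The record of class $c$ has at most $CW_c/\varepsilon$ probes and at most*

$$
C\,\frac{rW_c}{\varepsilon}\quad\text{bits}. \tag{8}
$$

*(b) If all classes are Gaussian, then all records are empty and $\widehat L=L$. If they also share a covariance and $\rho$ is large enough that $\mathcal B_{2\rho}$ contains the Bayes readout, then $\mathrm{softmax}\,\widehat\theta$ is the Bayes posterior.*

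*(c) For every $A>0$ there is $c_A=c_A(v,\rho,\kappa)>0$ with the following property. Let $0<W\le2r$ and $r^{-A}\le\varepsilon\le c_A\min(1,W)$. Suppose a learner, possibly randomized, returns a readout with $\mathcal E\le\varepsilon$ with probability at least $2/3$ whenever $\max_cW_c\le W$. Then in the worst case it retains at least*

$$
c_A\,\frac{rW}{\varepsilon}\quad\text{bits} \tag{9}
$$

*about the first class, in addition to its exact mean and covariance. This holds even with equal priors, identity covariances, and Gaussian later classes.*

For the two classes $\mathcal N(\pm\mu,\Sigma)$ of Anonymous (2027, Theorem 2), part (b) returns the log-odds $2\mu^\top\Sigma^{-1}x$. It thus recovers the scale as well as the Bayes direction. Increasing $\rho$ costs no memory in this case.

Part (a) also shows how far the moments alone go. All records are empty when $\varepsilon>C\max_cW_c$. Minimizing the Gaussian replay loss therefore has excess $O(\max_cW_c)$, in any order of arrival. Part (c) shows that this order cannot be improved using means and covariances alone, for $W$ between an inverse polynomial in $r$ and one.

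The lower bound hides order $W/\varepsilon$ independent sign vectors in the first class without changing its mean or covariance. The mean of the later classes selects one of these vectors. Every accurate readout is correlated with the selected vector, so the record must contain $\Omega(r)$ bits about each.

### 4.3 Statistical Consequences

Now let each class supply at least $n$ independent examples, with known priors. Run Algorithm 1 with sample means, sample covariances, and empirical laws. The constraint in (6) also uses the sample moments.

**Corollary 3 (Finite-sample loss and classification risk).** *Suppose in addition that every unit-vector marginal of every $P_c$ has sub-Gaussian norm at most $K$, and let constants also depend on $K$. Fix $\varepsilon,\beta\in(0,1)$ and put $h=r+\log(2/\beta)$. If $n\ge Ch/\varepsilon$, then the conclusions of Theorem 2(a) hold with probability at least $1-\beta$, with the population values $W_c$. If the classes share a covariance, the estimate from the first class may be used for all of them.*

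*In particular, suppose the classes are $\mathcal N(\mu_c,\Sigma)$, the Bayes readout lies in $\mathcal B_\rho$, and $\gamma=\min_{j\ne k}\|\Sigma^{-1/2}(\mu_j-\mu_k)\|>0$. With $\varepsilon=Ch/n<1$, on the same event all records are empty and*

$$
L(\widehat\theta)-L^\star\le C\frac hn,\qquad \mathcal R(\widehat\theta)-\mathcal R^\star\le C\frac h{\gamma n}. \tag{10}
$$

*Here $\mathcal R$ is misclassification probability and stars denote Bayes values.*

An empirical law can be far from Gaussian in transport distance even when its population is Gaussian. Step 2 prevents the learner from paying for this sampling noise. At the accuracy $\varepsilon\asymp r/n$, the record has $O(nW_c)$ bits. The learner then keeps $O(W_c)$ bits per example in place of $r$ real numbers.

## 5 Related Work

**Gaussian memories.** Streaming discriminant analysis (Hayes & Kanan, 2020), FeCAM (Goswami et al., 2023), and Gaussian classifier alignment (Zhang et al., 2023) retain first and second moments. Khademi Nori & Wang (2026) correct separately trained softmax heads under a shared-covariance Gaussian model. Theorem 2(b) on its own is the classical exactness of these summaries, and we do not claim it as new. Nguyen et al. (2026) bound the error of a Gaussian feature memory by the first power of a Wasserstein distance. Our excess bound is quadratic in the distance, and Theorem 2(a,c) gives the optimal cost of reducing it.

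**Examples, coresets, and polynomial summaries.** Finite-sample analyses of logistic regression give excess loss of order dimension over sample size (Ostrovskii & Bach, 2021). Coresets preserve loss values under complexity or regularization conditions (Munteanu et al., 2018; Alishahi et al., 2026). PASS-GLM retains higher moments (Huggins et al., 2017), and Compact Memory matches curvature at the current readout (Jung et al., 2025). These works do not give a size bound that vanishes as the classes approach Gaussians.

**Maximum entropy and smoothing.** Adding violated constraints to a reference distribution underlies projection pursuit density estimation (Friedman et al., 1984), feature induction (Della Pietra et al., 1997), and totally corrective boosting (Warmuth et al., 2006). Describing an object by the queries that trigger updates is also standard (Aaronson, 2005; Trevisan et al., 2009; Hardt & Rothblum, 2010). Step 4 follows this scheme. Neu et al. (2021) and Lugosi & Neu (2022) bound smoothed relative entropy by squared transport distance. The latter use it as a strongly convex functional at one noise level, with a dual-norm bound involving derivatives of every order. Our additions are the average (4) over noise levels, the inequality (7), and its use with probes of varying precision.

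**Memory lower bounds.** Chen et al. (2022) prove memory lower bounds for continual PAC learning. Dexter et al. (2024) prove a $\widetilde\Omega(r/\varepsilon^2)$ bound for evaluating logistic loss to relative error $\varepsilon$. Theorem 2(c) concerns minimizing the loss at a prescribed distance from Gaussianity. Its last step is the usual information argument for the index problem.

## 6 Discussion and Limitations

For a fixed number of classes, logit scale, and kurtosis bound, the memory needed beyond the moments is $\Theta(rW/\varepsilon)$ in the range of Theorem 2(c). Gaussian consistency is the endpoint $W=0$ of the upper bound.

The constants are not optimized, and they grow exponentially with $\rho$. For two widely separated Gaussian classes, the explicit constant in Anonymous (2027, Corollary 3) is therefore better than the one in (10). Constructing a record requires the whole class in one batch. Algorithm 1 searches exponentially large nets and solves convex programs over distributions, so we claim neither a running-time bound nor an empirical gain. The lower bound applies to affine readouts. Whether a polynomial-time learner can attain (8) remains open.

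## A Proofs and Further Analysis

### A.1 Moment, derivative, and chaining bounds

For $Q\in\mathcal K$, $0\le s\le1$, and any matrix $V$ with $r+1$ rows,

$$
\big(Q^s\|V^\top\tilde z\|^4\big)^{1/2}\le9\sqrt\kappa\,\|V\|_F^2. \tag{11}
$$

Indeed, for a column $V_j$, the variable $V_j^\top\tilde z$ is the sum of a marginal of $Q$, a Gaussian, and a constant. Each has $L^4$ norm at most $\kappa^{1/4}\|V_j\|$. The triangle inequality in $L^2$, applied to $\sum_j(V_j^\top\tilde z)^2$, gives (11).

Write $f_\omega(z)=\Phi(\omega^\top\tilde z)$, where $\Phi(y,y')=\langle y',\mathrm{softmax}\,y\rangle$. The function $\Phi$ and each of its partial derivatives grow at most linearly. Let $\mathsf D=\frac12\sum_i\partial_{z_i}^2$, and let $\omega_0$ consist of the first $r$ rows of $\omega$. Then

$$
\mathsf Df_\omega(z)=\tfrac12\sum_{a,b=1}^{2v}(\omega_0^\top\omega_0)_{ab}\,(\partial_a\partial_b\Phi)(\omega^\top\tilde z).
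$$

Hence, for $j\le2$, $\mathsf D^jf_\omega$ is a sum of at most $(2v)^4$ terms. Each term is a constant times $j$ entries of $\omega_0^\top\omega_0$ times a derivative of $\Phi$. Differentiating in $\omega$ along a direction $E$ with $\|E\|_F=1$ gives

$$
|\partial_E\mathsf D^jf_\omega(z)|\le C\,(1+\|\omega^\top\tilde z\|)(1+\|E^\top\tilde z\|),\qquad j\in\{0,1,2\},\quad\omega\in2\Omega. \tag{12}
$$

Finally, any laws $P,Q$ with finite second moments satisfy

$$
\operatorname{dist}(P,Q)\le\sum_{k\ge1}\max_{\omega\in N_k}\big[(P-Q)g_{k,\omega}\big]_+. \tag{13}
$$

For a net point $\omega$, telescope along $\omega,\omega^-,\dots,0$ and use $f_0=0$. This bounds $(P-Q)f_\omega$ by the right side. The net points are dense and $\omega\mapsto(P-Q)f_\omega$ is continuous, so the bound holds on $\Omega$. Replacing $U$ by $-U$ gives the absolute value.

### A.2 Proof of Proposition 1

Let $\nu$ be the measure on $(0,1]$ with density $s$ plus a unit atom at $1$. Then $\Psi(Q)=\int\mathrm{KL}(Q^s\|\Gamma^s)\,d\nu(s)$.

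**Transport bound.** For any coupling $(Z,G)$ of $Q$ and $\Gamma$, joint convexity of relative entropy gives

$$
\mathrm{KL}(Q^s\|\Gamma^s)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(Z,sI)\,\|\,\mathcal N(G,sI)\big)=\frac{\mathbb E\|Z-G\|^2}{2s}.
$$

Since $\int(2s)^{-1}d\nu=1$, we obtain $\Psi(Q)\le W(Q)\le2r$.

**An exact smoothing identity.** Let $f=f_\omega-f_{\omega'}$ and $H_sf(z)=\mathbb Ef(z+\sqrt sG)$. All derivatives of $f$ grow at most linearly, so the heat equation gives

$$
\frac d{ds}H_s(f-s\mathsf Df)=H_s(\mathsf Df-s\mathsf D^2f-\mathsf Df)=-sH_s\mathsf D^2f.
$$

Integration yields $f=H_1(f-\mathsf Df)+\int_0^1sH_s\mathsf D^2f\,ds$. Put $\varphi_1=f-\mathsf Df$, and $\varphi_s=\mathsf D^2f$ for $s<1$. Then

$$
(Q-Q')f=\int(Q^s-Q'^s)\varphi_s\,d\nu(s). \tag{14}
$$

**Strong convexity.** The midpoint $M=(Q+Q')/2$ lies in $\mathcal K$. Write $dQ^s=(1+t_s)\,dM^s$ and $dQ'^s=(1-t_s)\,dM^s$, with $|t_s|\le1$. The reference measure cancels in the midpoint gap, leaving

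$$
J(Q,Q')=\frac12\int M^s\big[(1+t_s)\log(1+t_s)+(1-t_s)\log(1-t_s)\big]\,d\nu\ \ge\ \frac12\int M^st_s^2\,d\nu .
$$

The right side of (14) equals $2\int M^s(t_s\varphi_s)\,d\nu$. By Cauchy–Schwarz,

$$
|(Q-Q')f|^2\le8\,J(Q,Q')\int M^s\varphi_s^2\,d\nu .
$$

By (11) and Cauchy–Schwarz, the right side of (12) has $L^2(M^s)$ norm at most $C$. Integrating along the segment from $\omega'$ to $\omega$ gives $M^s\varphi_s^2\le C\|\omega-\omega'\|_F^2$. Since $\nu$ has mass $3/2$, this proves (7).

**Minimizers.** The set $\mathcal K$ is convex and tight. Its fourth-moment bound passes to weak limits and makes first and second moments uniformly integrable. Thus $\mathcal K$ is weakly compact, and each map $Q\mapsto Qf_\omega$ is continuous on it. All constraint sets in steps 2 and 4 are therefore convex and compact. The sets $\mathcal K_t$ are nonempty because they contain $\bar P$.

Lower semicontinuity of relative entropy and Fatou's lemma show that $\Psi$ is lower semicontinuous, so minimizers exist. Gaussian convolution is injective, so $J(Q,Q')>0$ for $Q\ne Q'$, and minimizers are unique. In particular, $Q_0=\Gamma$ is the minimizer on $\mathcal K_0$. □

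### A.3 Length and accuracy of a record

**Lemma 4 (Encoding).** *Step 4 terminates. The levels $k_t$ of its probes and its last iterate $\widehat P$ satisfy*

$$
\sum_t2^{k_t}\le C\,\Psi(\bar P)/\delta^2,\qquad \operatorname{dist}(\bar P,\widehat P)\le\delta .
$$

*Proof.* Both $Q_t$ and $Q_{t+1}$ lie in $\mathcal K_t$, and so does their midpoint. Minimality of $Q_t$ gives

$$
J(Q_t,Q_{t+1})\le\tfrac12\big(\Psi(Q_{t+1})-\Psi(Q_t)\big).
$$

Let $(k,\omega)$ be the probe added at this step. The new constraint and (7) imply

$$
\frac{\delta^22^{-k}}9\le\big|(Q_{t+1}-Q_t)g_{k,\omega}\big|^2\le C\,4^{-k}\big(\Psi(Q_{t+1})-\Psi(Q_t)\big).
$$

The potential therefore rises by at least $\delta^22^k/C$. It starts at zero and never exceeds $\Psi(\bar P)$, since $\bar P\in\mathcal K_t$ for all $t$. This proves termination and the first bound. At termination no probe is violated, so (13) gives $\operatorname{dist}(\bar P,\widehat P)\le\sum_k\delta_k\le\delta$. □

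A probe costs at most $2d\,2^k$ bits. The record thus has at most $C\Psi(\bar P)/\varepsilon$ probes and $Cr\Psi(\bar P)/\varepsilon$ bits.

### A.4 From gradient error to excess loss

**Lemma 5 (Curvature and transfer).** *For all readouts $\theta,u$, we have $0\le\nabla^2L_c(\theta)[u,u]\le\|u\|_c^2$. If $\|\theta\|_c\le4\rho$, then also $\nabla^2L_c(\theta)[u,u]\ge\lambda\|u\|_c^2$.*

*Consequently, let $\widehat\theta$ minimize $\widehat L$ over a convex set that contains $\mathcal B_\rho$ and is contained in $\mathcal B_{4\rho}$. If $|\nabla(L_c-\widehat L_c)(\widehat\theta)[u]|\le\eta\|u\|_c$ for all $c$ and $u$, then $\mathcal E(\widehat\theta)\le\eta^2/(2\lambda)$.*

*Proof.* With $p=\mathrm{softmax}\,\theta(X)$, the second derivative is the class-$c$ expectation of

$$
\min_b\sum_jp_j\,(u_j(X)-b)^2 .
$$

This quantity is at most $\|u(X)\|^2$. Since the coordinates of $u$ sum to zero, it is at least $\min_jp_j\,\|u(X)\|^2\ge v^{-1}e^{-2\|\theta(X)\|}\|u(X)\|^2$.

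Put $t=72\sqrt\kappa\rho$. Cauchy–Schwarz, (11), and Markov's inequality give

$$
\mathbb E\big[\|u(X)\|^2\,\mathbf 1\{\|\theta(X)\|>t\}\mid Y=c\big]\le9\sqrt\kappa\,\|u\|_c^2\cdot\frac{4\rho}t=\tfrac12\|u\|_c^2 .
$$

The complementary event contributes curvature at least $e^{-2t}\|u\|_c^2/(2v)=\lambda\|u\|_c^2$.

Let $\theta^\star$ minimize $L$ over $\mathcal B_\rho$, and put $u=\widehat\theta-\theta^\star$. Optimality of $\widehat\theta$ gives $\nabla\widehat L(\widehat\theta)[u]\le0$. The segment between the two readouts lies in $\mathcal B_{4\rho}$, so

$$
\mathcal E(\widehat\theta)\le\nabla L(\widehat\theta)[u]-\frac\lambda2\sum_c\pi_c\|u\|_c^2\le\sum_c\pi_c\Big(\eta\|u\|_c-\frac\lambda2\|u\|_c^2\Big)\le\frac{\eta^2}{2\lambda}.\qquad\square
$$

**Proof of Theorem 2(a,b).** The law $P^\circ=P_c$ is feasible in step 2, so $\Psi(\bar P)\le\Psi(P_c)\le W_c$. Lemma 4 gives the memory bounds and $\operatorname{dist}(P_c,\widehat P_c)\le2\delta$. Both laws have mean zero, so their label terms in (3) agree. Lemma 5 applies with $\eta=2\delta$ and gives $\mathcal E(\widehat\theta)\le2\delta^2/\lambda\le\varepsilon$.

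If every $W_c$ is zero, the records are empty and $\widehat P_c=\Gamma=P_c$. Hence $\widehat L=L$. With a common covariance, the Bayes posterior is the softmax of the affine scores $\mu_c^\top\Sigma^{-1}x-\frac12\mu_c^\top\Sigma^{-1}\mu_c+\log\pi_c$. Cross-entropy is strictly proper, so their centered version is the unique minimizer of $L$. □

### A.5 Proof of the memory lower bound

We prove Theorem 2(c). Constants here may also depend on $A$. The assumptions imply $r\ge c_A^{-1/A}$, so decreasing $c_A$ makes $r$ as large, and $\varepsilon$ as small, as needed. Put $r'=\lfloor r/2\rfloor\ge r/3$ and write $x=(\xi,\zeta)\in\mathbb R^{r-r'}\times\mathbb R^{r'}$.

**A nonzero coefficient.** The function $\psi(t)=1/(1+(v-1)e^t)$ is analytic and is not a polynomial. Choose an integer $q\ge A+2$ with $\psi^{(q)}(0)\ne0$. For standard Gaussian $\xi$ and $\tau>0$, let

$$
t(\xi)=\tau\sum_{i\le q}\xi_i-\frac{q\tau^2}2,\qquad
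b=\mathbb E\Big[\prod_{i\le q}\operatorname{sign}(\xi_i)\ \mathrm{softmax}\big(0,t(\xi),\dots,t(\xi)\big)\Big]\in\mathbb R^v .
$$

The coordinates of $b$ sum to zero. To evaluate the first, expand $\psi$ at zero to order $q$. Every monomial in $\xi$ that omits one of $\xi_1,\dots,\xi_q$ contributes zero. Since $\psi^{(q+1)}$ is bounded,

$$
b_1=(2/\pi)^{q/2}\,\psi^{(q)}(0)\,\tau^q+O(\tau^{q+1}).
$$

Fix $\tau$ so small that $b\ne0$ and $\tau\sqrt q\le\min(1,\rho/4)$. Neither $\tau$ nor $b$ depends on $r$.

**The first class.** For a small constant $c_1\le1/2$, put

$$
a=\frac{4v\sqrt\varepsilon}{\|b\|},\qquad m=\Big\lfloor\frac{c_1W}{a^2}\Big\rfloor .
$$

For small $c_A$ we have $m\ge1$, and hence $W/(C\varepsilon)\le m\le Cr^{A+1}\le\binom{r-r'}q$. Choose distinct $q$-element sets $S_1,\dots,S_m$ of $\xi$-coordinates. The functions $\chi_j(\xi)=\prod_{i\in S_j}\operatorname{sign}(\xi_i)$ are orthonormal under the Gaussian law. Since $q\ge2$, they are orthogonal to all affine functions.

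Draw $\sigma_1,\dots,\sigma_m$ independently and uniformly from $\{\pm1/\sqrt{r'}\}^{r'}$, and set

$$
F(\xi)=a\sum_j\chi_j(\xi)\,\sigma_j,\qquad \Lambda=a^2\sum_j\sigma_j\sigma_j^\top .
$$

An $r'\times m$ matrix of independent signs has operator norm at most an absolute constant times $\sqrt{r'}+\sqrt m$, with probability at least $0.9$ (Vershynin, 2018, Theorem 4.4.5). On this event, $\|\Lambda\|\le C_0a^2(1+m/r')\le C_0(a^2+6c_1)$ with $C_0$ absolute. Choose $c_1$, and then $c_A$, so that this implies

$$
\|\Lambda\|\le\min\big\{1,\ 3^{-q}(\kappa^{1/4}-3^{1/4})^2\big\}. \tag{15}
$$

When (15) holds, let the first class have the law $P_1$ of

$$
\big(\xi,\ F(\xi)+(I-\Lambda)^{1/2}\xi'\big),
$$

where $\xi,\xi'$ are independent standard Gaussians. This law has mean zero and identity covariance, so its moments reveal nothing about $\sigma$.

A unit marginal of $P_1$ is the sum of a centered Gaussian of variance at most one and a degree-$q$ polynomial in independent signs. The polynomial has $L^2$ norm at most $\|\Lambda\|^{1/2}$. Bonami's inequality bounds the $L^4$ norm of such a polynomial by $3^{q/2}$ times its $L^2$ norm (O'Donnell, 2014, Chapter 9). By (15), the marginal has $L^4$ norm at most $\kappa^{1/4}$, so $P_1\in\mathcal K$. Coupling with $(\xi,\xi')$ gives

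$$
W(P_1)\le\operatorname{tr}\Lambda+\|I-(I-\Lambda)^{1/2}\|_F^2\le2\operatorname{tr}\Lambda=2a^2m\le W .
$$

**The later classes select one vector.** In instance $j$, priors are equal and classes $2,\dots,v$ are Gaussian with identity covariance and mean $(\tau\mathbf 1_{S_j},0)$. Put $t_j(\xi)=\tau\sum_{i\in S_j}\xi_i-q\tau^2/2$, and let $\theta^{(j)}$ be the centered version of $(0,t_j,\dots,t_j)$. In every class, $\|\theta^{(j)}\|_c^2\le q\tau^2+q^2\tau^4/4$. Hence $\theta^{(j)}\in\mathcal B_{\rho/2}$.

Let $|u|$ denote the Frobenius norm of the coefficient matrix of a readout $u$. Then $|u|$ is its norm in the first class, and $\|u\|_c\le2|u|$ for every $c$. We compute the gradient $g$ of $L$ at $\theta^{(j)}$ in these coordinates.

The vector $p(\xi)=\mathrm{softmax}\,\theta^{(j)}$ is the exact posterior of $Y$ given $\xi$. The intercept and $\xi$ blocks of $g$ therefore vanish. In the later classes, $\zeta$ is centered and independent of $\xi$, so only the first class contributes to the $\zeta$ block. That block is

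$$
\frac1v\,\mathbb E\big[F(\xi)(p(\xi)-e_1)^\top\big]=\frac av\,\sigma_jb^\top=4\sqrt\varepsilon\,\sigma_j\frac{b^\top}{\|b\|}. \tag{16}
$$

The terms with $l\ne j$ vanish because $S_l$ contains a coordinate outside $S_j$. In particular, $|g|=4\sqrt\varepsilon$.

**An accurate readout reveals the vector.** For small $\varepsilon$, the readout $\theta^{(j)}-g/4$ lies in $\mathcal B_\rho$. The upper curvature bound in Lemma 5 gives

$$
L(\theta^{(j)}-g/4)\le L(\theta^{(j)})-\frac{|g|^2}4+\frac{|g|^2}8=L(\theta^{(j)})-2\varepsilon .
$$

A successful output $\theta^{(j)}+u$ therefore has loss at most $L(\theta^{(j)})-\varepsilon$. On the other hand, the curvature of the first class gives

$$
L(\theta^{(j)}+u)\ge L(\theta^{(j)})+\langle g,u\rangle+\frac\lambda{2v}|u|^2\qquad\text{for }|u|\le\rho .
$$

For small $\varepsilon$, the right side exceeds $L(\theta^{(j)})$ whenever $|u|=\rho$. By convexity, a successful output has $0<|u|<\rho$. Consequently,

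$$
-\langle g,u\rangle\ge\varepsilon+\frac\lambda{2v}|u|^2\ge\sqrt{2\lambda\varepsilon/v}\;|u|.
$$

Let $V\in\mathbb R^{r'\times v}$ be the $\zeta$ block of $u$. Define $w_j=-Vb/(\|b\|\,|u|)$, with $w_j=0$ if $u=0$. Always $\|w_j\|\le1$. By (16), success implies

$$
\langle\sigma_j,w_j\rangle\ge c_0:=\sqrt{\lambda/(8v)}. \tag{17}
$$

**Counting information.** Suppose the record of the first class has at most $S$ bits. Define the record to be empty when (15) fails. Let $\mathsf M$ consist of the record and all random bits of the learner. Those bits are independent of $\sigma$, so $I(\sigma;\mathsf M)\le(S+1)\log2$.

The later classes depend only on $j$, so each $w_j$ is a function of $\mathsf M$. Event (17) has probability at least $0.9\cdot2/3=0.6$. If $\sigma_j$ and $\mathsf M$ were independent, Hoeffding's inequality would bound its probability by $e^{-c_0^2r'/2}$. Data processing for the indicator of (17) gives, for large $r$,

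$$
I(\sigma_j;\mathsf M)\ge0.6\cdot\frac{c_0^2r'}2-\log2\ge\frac{c_0^2r'}4 .
$$

The $\sigma_j$ are independent, so

$$
(S+1)\log2\ge I(\sigma;\mathsf M)\ge\sum_jI(\sigma_j;\mathsf M)\ge\frac{c_0^2\,mr'}4 .
$$

Since $m\ge\max\{1,W/(C\varepsilon)\}$ and $r$ is large, this proves (9). □

### A.6 Finite-sample loss and classification risk

Fix a class and omit its index. Let $Z=\Sigma^{-1/2}(X-\mu)\sim P$. Let $P_{\mathrm{emp}}$ and $\bar z$ be the empirical law and mean of $Z$. Put $\widehat S=\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}$ and $\eta=\sqrt{h/n}$. The sample-size assumption makes $\eta$ as small a multiple of $\delta$ as needed.

**Concentration.** With probability at least $1-\beta/v$,

$$
\|\bar z\|+\|\widehat S-I\|+\sup_{\omega\in2\Omega}|(P_{\mathrm{emp}}-P)f_\omega|\le C\eta . \tag{18}
$$

The first two terms are the standard sub-Gaussian mean and covariance bounds (Vershynin, 2018, Chapter 4), which we apply with failure probability $\beta/(2v)$.

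For the third, the right side of (12) is a product of two sub-Gaussian variables. Thus $f_\omega-f_{\omega'}$ has subexponential norm at most $C\|\omega-\omega'\|_F$. Apply (13) to $2\Omega$ with the nets $2N_k$. Bernstein's inequality and a union bound over $2^{(k+2)d}$ points bound its $k$th term by

$$
C2^{-k}\big(\sqrt{kh/n}+kh/n\big)\le Ck2^{-k}\eta ,
$$

except with probability $2^{-k}\beta/(2v)$. Summing over $k$ proves (18). From now on, assume (18) for all classes.

**Estimated whitening.** The matrix $M=\widehat\Sigma^{-1/2}\Sigma^{1/2}$ satisfies $M^\top M=\widehat S^{-1}$. Hence $M=O\widehat S^{-1/2}$ for an orthogonal $O$. The learner's whitened feature $\widehat Z=M(Z-\bar z)$ therefore satisfies

$$
(\widehat Z,1)=T(Z,1),\qquad \|T-\widetilde O\|\le C\eta\le\tfrac12,\qquad \widetilde O=\operatorname{diag}(O,1).
$$

Hold the sample fixed. Let $P'$ and $P''$ be the laws of $\widehat Z$ and $OZ$ for a fresh example. Then

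$$
P^\circ f_\omega=P_{\mathrm{emp}}f_{T^\top\omega},\qquad P'f_\omega=Pf_{T^\top\omega},\qquad P''f_\omega=Pf_{\widetilde O^\top\omega}.
$$

Equation (18) gives $\operatorname{dist}(P^\circ,P')\le C\eta$, and (12) gives $\operatorname{dist}(P',P'')\le C\eta$. So $P^\circ$ is within $\delta$ of both $P'$ and $P''$.

By rotation invariance, $P''\in\mathcal K$ and $W(P'')=W_c$. Thus $P''$ is feasible in step 2, and $\Psi(\bar P)\le W_c$. Lemma 4 gives the memory bounds and $\operatorname{dist}(\widehat P_c,P')\le3\delta$.

**Excess loss.** A readout with coefficient matrix $B$ in the coordinates $\widehat Z$ has estimated norm $\|B\|_F$ and true norm $\|T^\top B\|_F$. These are within a factor of two of each other. The feasible set in (6) therefore contains $\mathcal B_\rho$ and is contained in $\mathcal B_{4\rho}$.

The nonlinear terms of $\nabla L_c(\widehat\theta)[u]$ and $\nabla\widehat L_c(\widehat\theta)[u]$ differ by at most $6\delta\|u\|_c$. Their label terms differ by $|u_c(\widehat\mu_c)-u_c(\mu_c)|\le\|\bar z\|\,\|u\|_c\le\delta\|u\|_c$. Lemma 5 gives $\mathcal E(\widehat\theta)\le49\delta^2/(2\lambda)\le\varepsilon$. The covariance estimate entered only through $\|\widehat S-I\|$, so one estimate can serve all classes with a common covariance.

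**Classification risk.** In the Gaussian case, $W_c=0$ and the Bayes readout $\theta^\star$ minimizes $L$ globally. This gives the first bound in (10). With $u=\widehat\theta-\theta^\star$, Lemma 5 and $\nabla L(\theta^\star)=0$ give $\sum_c\pi_c\|u\|_c^2\le2\varepsilon/\lambda$.

For classes $j\ne k$, let $\mathsf a=\theta^\star_j(X)-\theta^\star_k(X)$ and $\mathsf e=u_j(X)-u_k(X)$. If the Bayes rule chooses $j$ and $\widehat\theta$ chooses $k$, then $0\le\mathsf a\le|\mathsf e|$. The conditional excess error is then at most $1-e^{-\mathsf a}\le\mathsf a$. It therefore suffices to bound $\mathbb E[|\mathsf a|\mathbf 1\{|\mathsf a|\le|\mathsf e|\}]$ for each pair.

Given $Y=c$, write $\mathsf a=a_0+\gamma_{jk}G_1$ and $\mathsf e=b_0+b_1G_1+b_2G_2$, with independent standard normals $G_1,G_2$ and $\gamma_{jk}\ge\gamma$. Put $s^2=b_0^2+b_1^2+b_2^2\le2\|u\|_c^2$. Since $|\mathsf e|\le s(1+|G_1|)(1+|G_2|)$,

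$$
\mathbf 1\{|\mathsf a|\le|\mathsf e|\}\le(1+|G_1|)^3(1+|G_2|)^3\min\{1,s^3/|\mathsf a|^3\}.
$$

The normal density times $(1+|x|)^3$ is bounded. Integrating out $G_2$ and changing variables from $G_1$ to $\mathsf a$ gives

$$
\mathbb E\big[|\mathsf a|\mathbf 1\{|\mathsf a|\le|\mathsf e|\}\mid Y=c\big]\le\frac C\gamma\int_{\mathbb R}|x|\min\{1,s^3/|x|^3\}\,dx=\frac{3Cs^2}\gamma .
$$

Average over $c$ and sum over pairs. The excess risk is at most $C\varepsilon/\gamma$, which completes the proof of Corollary 3. □

### A.7 The quadratic correction fails for three classes

**Proposition 6 (Three-class inconsistency).** *Take equally likely classes $\mathcal N(-a,1)$, $\mathcal N(0,1)$, and $\mathcal N(a,1)$, with $a>0$. Retain one population centroid per class, include an intercept, and set the ridge penalty to zero. For every correction coefficient $\alpha>0$, the minimizer of the QUILT objective has strictly larger error than the Bayes rule.*

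*Proof.* The objective is the mean cross-entropy at the three means plus $\alpha/6$ times the squared norm of the centered slopes. It is strictly convex and coercive on readouts. By reflection symmetry, its minimizer equals $(-wx,\ b,\ wx)$ up to a common shift. Stationarity in $b$ reads

$$
\frac{e^b}{e^b+2}+\frac{2e^b}{e^b+2\cosh(wa)}=1,\qquad\text{that is,}\qquad e^{2b}+e^b=e^{wa}+e^{-wa}.
$$

The Bayes thresholds are $\pm a/2$, which requires $w>0$ and $b=wa/2$. Substitution gives $e^{wa/2}=e^{-wa}$, contradicting $wa>0$. □
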